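# The Price of Keeping Groups: The Exact Worst-Case Exponent of Merge-Only Solution Paths for OSCAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OSCAR is a regression method that selects and groups features at the same time. The groups-keeping algorithm of Gu, Liu and Huang follows its solution path without splitting a group or reviving a zero coefficient, and stops when a duality gap becomes too large. We study how accurate the path remains when this stop is removed. Consider $d$ standardized features whose Gram matrix has condition number at most $\kappa$, and a path that starts at least squares. If colliding groups are merged, we prove that the worst-case ratio between the objective on the path and the optimal objective is $d^{\gamma(\kappa)+o(1)}$, for every fixed $\kappa>1$ and every direction of the regularization parameters. The exponent is explicit in terms of elliptic integrals. It is positive for all $\kappa>1$, behaves like $4e^{-\pi^2/\ln\kappa}$ near $\kappa=1$, and increases to $1/3$. If colliding groups swap their order instead, the same lower bound holds, and the ratio is at most $30(\kappa d)^{1/3}$.

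**KEYWORDS:** Solution path, OSCAR, feature grouping, approximation ratio, lower bound

## 1 INTRODUCTION

High-dimensional data often contain families of features that act together. OSCAR [2] finds such families by a penalty that sets some coefficients to zero and makes others equal in magnitude. Its regularization parameters must be tuned, so one needs solutions along a whole path.

Several path algorithms are available. Takahashi and Nomura [15], Nomura [13], and Dupuis and Tardivel [6] compute exact paths, for which they must detect when groups split. Exact paths can be exponentially long even for the LASSO, as shown by Mairal and Yu [11]. Gu, Liu and Huang [8] proposed a cheaper method, OscarGKPath, which keeps its groups and calls a batch solver again when the duality gap exceeds a tolerance. Bao, Gu and Huang [1] developed approximate paths for general ordered weights.

Splitting is known to be unnecessary in special cases. For orthogonal designs, OSCAR can be solved by merging alone [16], and certain clustering paths are also free of splits [5, 9]. Bungert et al. [4] give conditions under which the gradient flow of a penalty equals its regularization path. These results suggest that keeping groups should cost little on well-conditioned designs. To our knowledge, neither upper nor lower bounds on this cost were known in terms of dimension and conditioning.

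In this paper, we determine its polynomial order. Let $K$ be the complete elliptic integral of the first kind. For $\kappa>1$, define $k=k(\kappa)\in(0,1)$ and $\gamma(\kappa)$ by

$$\kappa=\exp\left(\frac{2\pi K(k)}{K(\sqrt{1-k^2})}\right),\qquad \gamma(\kappa)=\frac{k}{1+2k}. \tag{1}$$

Both increase with $\kappa$. For each fixed $\kappa>1$, we construct data with condition number at most $\kappa$ on which the groups-keeping path from least squares is a factor $d^{\gamma(\kappa)-o(1)}$ from optimal (Theorem 3.1). This holds whether colliding groups merge or swap. For merging, we prove the matching upper bound (Theorem 4.3). Thus no bound on the condition number, short of exact orthogonality, can replace the gap test of [8] by a dimension-free guarantee.

The exponent comes from the hyperbolic distance between the foci of an ellipse. We use classical conformal mapping [12], the diagonal conjugation familiar from Stein interpolation [14], and a $2\times2$ factorization of the type studied by Khrapkov [10].

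**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_H^2=v^THv$. $\Pi_V$ is the orthogonal projection onto $V$. We write $\Lambda=\sqrt\kappa$. Constants in $\lesssim$ and $\gtrsim$ depend only on $\kappa$ and on the fixed parameters of a proof.

## 2 REVIEW OF OSCAR AND GROUPS-KEEPING PATHS

This section recalls the model and then defines the paths that we analyze.

### 2.1 OSCAR

Let $d\ge2$, and fix a nonzero direction $(\omega_1,\omega_2)\ge0$ for the two regularization parameters. The objective is

$$F(\beta,\eta)=\tfrac12\|y-X\beta\|^2+\eta J(\beta),\qquad J(\beta)=\omega_1\|\beta\|_1+\omega_2\sum_{i<j}\max\{|\beta_i|,|\beta_j|\}.$$

Equivalently, $J(\beta)=\sum_iw_i|\beta|_{(i)}$, where the magnitudes are sorted increasingly and $w_i=\omega_1+(i-1)\omega_2$. Let $F^*(\eta)=\min_\beta F(\beta,\eta)$. We assume that $y\ne0$ and that $H=X^TX$ is nonsingular with condition number at most $\kappa$. Let $b$ be the least-squares solution. The data are *standardized* if $y$ and the columns of $X$ are centered and the columns have unit norm.

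Scaling $(X,y)$ or $(\omega_1,\omega_2)$ only rescales $\eta$ and $F$. In the proofs we therefore take $w_d=1$ and the spectrum of $H$ in $[\Lambda^{-1},\Lambda]$. Then

$$\tfrac12\|\beta\|\le J(\beta)\le\|\beta\|_1\le\sqrt d\,\|\beta\|. \tag{2}$$

The first inequality follows from Chebyshev's sum inequality, because the mean weight is at least $1/2$.

### 2.2 Groups-Keeping Paths

A *group* of $\beta$ is a maximal set of features with equal $|\beta_j|$. Let $V(\beta)$ be spanned by the signed indicator vectors of the nonzero groups. For a subspace $V$ with basis matrix $U$, put $M_V=U(U^THU)^{-1}U^T$. The *flow on $V$* is the solution of

$$\beta'(\eta)\in-M_V\,\partial J(\beta(\eta))\quad\text{for almost every }\eta. \tag{3}$$

This is the subgradient flow of $J|_V$ in the inner product $H$, so it exists and is unique [3, Theorem 3.1]. While the groups spanning $V$ have distinct nonzero magnitudes, the flow is linear, and its direction is the one computed in equation (9) of [8].

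**Definition 2.1.** A groups-keeping path starts from $\beta(0)=b$ and $V=V(b)$, and follows the flow on $V$. It updates $V$ by one of two rules.

1. *Merge rule.* Whenever $V(\beta)$ becomes smaller than $V$, replace $V$ by $V(\beta)$.
2. *Swap rule.* Whenever groups reach zero, remove them from $V$. Nonzero groups may cross.

The *approximation ratio* of the path is $R=\sup_{\eta>0}F(\beta(\eta),\eta)/F^*(\eta)$.

The swap rule is the update in Section 3.2 of [8]. If that iteration would swap groups back and forth with zero step length, (3) continues by sliding. For $\omega_2>0$, a swap changes the group weights discontinuously, which breaks the stationarity condition (4) of [8]. The merge rule preserves that condition at every $\eta$. We therefore treat both rules.

## 3 OUR NEW HARD INSTANCES

**Theorem 3.1.** *Fix $\kappa>1$ and $\epsilon>0$, and let $d$ be sufficiently large. For every direction and either rule, there are standardized data with $d$ features, $d+1$ samples and condition number at most $\kappa$ for which $R\ge d^{\gamma(\kappa)-\epsilon}$.*

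The instances contain large groups with small coefficients, which carry most of the penalty, and pairs of features with large coefficients, which are cheap to fit. The design couples them so that the path gives up one pair each time it removes a large group. We construct the coupling, then a model path, and finally the data.

### 3.1 Construct the Coupling

**Lemma 3.2.** *Let $0<a<c$ with $a/c=k(\kappa)$.*

*(i) There is a conformal map from $\{\operatorname{Re}z>0\}$ onto the ellipse*
$$\mathcal E_\kappa=\{p:\ |p|+|1-p|<(\Lambda+\Lambda^{-1})/2\}$$
*that sends $a$ to $1$ and $c$ to $0$.*

*(ii) There are finite measures $\nu_1,\nu_2$ with positive densities on $(a,c)$ such that, with $G(z)=\int\frac{d\nu_1(t)}{z+t}$ and $S(z)=\int\frac{d\nu_2(t)}{z+t}$, the matrix*
$$\Psi(z)=\begin{pmatrix}(c-z)G&(z-a)S\\-(z+a)S&(z+c)G\end{pmatrix}$$
*has determinant $1$, and has singular values $\Lambda^{\pm1/2}$ on the imaginary axis.*

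*Proof.* On the upper half-plane, take the branches of $\sqrt{z^2-a^2}$ and $\sqrt{c^2-z^2}$ that are positive on $(a,c)$. Let $\varphi$ be the multiple of
$$\int_a^z\frac{dt}{\sqrt{t^2-a^2}\sqrt{c^2-t^2}}$$
with $\varphi(c)=\pi/2$. By the Schwarz–Christoffel formula, $\varphi$ maps the upper half-plane onto a rectangle, and sends $a,c,-c,-a$ to $0,\frac\pi2,\frac\pi2+iY,iY$. The standard integrals for the side lengths give $Y=\pi K(k)/K(\sqrt{1-k^2})=\ln\Lambda$. By symmetry, the positive imaginary axis goes to the line $\operatorname{Im}\varphi=Y/2$.

We have $|\cos\varphi|^2+|\sin\varphi|^2=\cosh(2\operatorname{Im}\varphi)$. The function $\cos^2\varphi=(1+\cos2\varphi)/2$ maps the first quadrant conformally onto the lower half of $\mathcal E_\kappa$, and the positive real axis onto its major axis. Reflection gives (i).

Put $G=\cos\varphi/\sqrt{c^2-z^2}$ and $S=\sin\varphi/\sqrt{z^2-a^2}$. Both are real on $(a,c)$. They are real on $(-a,a)$, where $\varphi$ and $\sqrt{z^2-a^2}$ are imaginary. They are also real for real $|z|>c$, where $\operatorname{Re}\varphi=\pi/2$ and $\sqrt{c^2-z^2}$ is imaginary. Both are bounded near $a$ and $c$, so they extend holomorphically to $\mathbb C\setminus[-c,-a]$. They vanish at infinity and have at most inverse square-root singularities at $-a$ and $-c$.

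On the upper side of $(-c,-a)$, we have $\varphi=t+iY$ with $0<t<\pi/2$, and $\sqrt{z^2-a^2}<0<\sqrt{c^2-z^2}$. Hence $\operatorname{Im}G<0$ and $\operatorname{Im}S<0$ there. Cauchy's formula gives the integral representations with positive densities.

Finally, $\det\Psi=\cos^2\varphi+\sin^2\varphi=1$. On the imaginary axis, the squared Frobenius norm of $\Psi$ is $2\cosh Y=\Lambda+\Lambda^{-1}$. These two values determine the singular values. □

### 3.2 Construct the Model Path

Fix $0<a<c<1$ with $a/c=k(\kappa)$, and fix $\delta\in(0,1)$. Put

$$\alpha=\frac{1-a}{1+a},\qquad\sigma=\frac{1-c}{1+c},\qquad Q=\frac1{\alpha\sigma},\qquad m=\left\lfloor\frac{(1-\delta)\ln d}{2\ln(Q/\alpha)}\right\rfloor.$$

Let $\eta_{-1}=0$, $\eta_j=Q^j$ for $j\ge0$, and $T=\eta_{m-1}$. Then

$$T\alpha^{-m}\le d^{(1-\delta)/2},\qquad\sigma^{-m}\le d^{(1-\delta)/2}. \tag{4}$$

Let $\mathcal U=\mathbb R^{2m+1}$ have coordinates $(x_0,h_0,\dots,x_{m-1},h_{m-1},x_m)$. Let $\mathcal U_i$ be the subspace on which all coordinates with index below $i$ vanish.

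**Lemma 3.3.** *For large $d$, there are a symmetric matrix $H_0$ on $\mathcal U$ with spectrum in $[\Lambda^{-1},\Lambda]$, a vector $W$, and a point $\theta_T\in\mathcal U_m$ with the following properties. The $h$-entries of $W$ vanish, its $x$-entries satisfy $W_j\gtrsim d^{\delta/2}$, and $\|W\|^2=d/16$.*

*Let $\theta$ be any Lipschitz path on $[0,T]$ with $\theta(T)=\theta_T$ such that, almost everywhere on each $(\eta_{i-1},\eta_i)$,*
$$\theta'=-M_{\mathcal U_i}\,g(\eta),\qquad\|g(\eta)-W\|\le3\sqrt{m+1}, \tag{5}$$
*where $M_{\mathcal U_i}$ is formed with $H_0$. Then:*

*(a) For $j<m$, the coordinates $x_j,h_j$ are positive before $\eta_j$ and zero from then on. Also $x_m>0$.*

*(b) For a constant $\varrho>1$, we have $x_{j+1}/W_{j+1}\ge\varrho\,x_j/W_j$ and $h_{j+1}\ge\varrho\,h_j$.*

*(c) $\|\theta(\eta)\|\lesssim\sqrt d\,\alpha^{-m}$, $\ \|x(0)\|\lesssim\sqrt d$, and $h_j(0)\gtrsim\sqrt d\,\alpha^{-j}$.*

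*Proof. Step 1: an infinite system.* Substitute $z=(1-\zeta)/(1+\zeta)$. Then $\Psi$ and $\Psi^{-1}$ are holomorphic near the closed unit disc and have real Taylor coefficients. Let $L$ be the lower triangular block Toeplitz operator with symbol $\Psi$, acting on square-summable sequences of blocks $(x_j,h_j)$, $j\ge0$. By Lemma 3.2, the spectrum of $LL^T$ lies in $[\Lambda^{-1},\Lambda]$.

Let $W$ have blocks $(W_j,0)$, where $W_j=N\sigma^j$ and $N^2=d(1-\sigma^2)/16$. The point $\zeta=\sigma$ corresponds to $z=c$. Thus $L^TW$ has blocks
$$\Psi(c)^T(W_j,0)^T=(0,qW_j)^T,\qquad q=(c-a)S(c)>0.$$
Define $\bar\theta(\eta)=L\xi(\eta)$ entrywise, where $\xi_j(\eta)=(\eta_j-\eta)_+(0,qW_j)^T$. Each entry is a finite sum. If $\Pi_i$ projects onto the blocks $j\ge i$, then

$$\bar\theta'=-L\Pi_iL^TW\quad\text{on }(\eta_{i-1},\eta_i). \tag{6}$$

Write $\eta=\tau\eta_i$ on this interval. The blocks of $\bar\theta$ below $i$ vanish, and $\xi_{i+s}=qN\alpha^{-i}(\alpha^{-s}-\tau\sigma^s)e_2$. Define vectors $A_s=(A_s^x,A_s^h)$ by $\sum_sA_s\zeta^s=\Psi e_2/(1-\zeta/\alpha)$. Comparing generating functions gives

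$$\bar\theta_{i+s}=qN\alpha^{-i}\Big[(1-\tau)A_s+\tau(\alpha^{-1}-\sigma)\sum_{r<s}\sigma^{s-1-r}A_r\Big]. \tag{7}$$

To compute $A_s$, use
$$z-a=\frac{(1-a)(1-\zeta/\alpha)}{1+\zeta},\qquad\frac1{z+t}=\frac{1+\zeta}{(1+t)-(1-t)\zeta}.$$
The first component is
$$A_s^x=(1-a)\int\Big(\frac{1-t}{1+t}\Big)^s\frac{d\nu_2(t)}{1+t}.$$
These are the moments of a positive measure with support $[\sigma,\alpha]$. Hence $\alpha_1^s\lesssim A_s^x\lesssim\alpha^s$ for each fixed $\alpha_1\in(0,\alpha)$. By Cauchy–Schwarz, $A^x_{s+1}/A^x_s\ge A^x_1/A^x_0=\varrho_0\sigma$, where $\varrho_0>1$.

For the second component,
$$(z+c)G=\nu_1([a,c])+\int\frac{c-t}{z+t}\,d\nu_1(t)$$
has nonnegative summable Taylor coefficients $p_r$, with $p_0>0$. Therefore $A_s^h=\alpha^{-s}\sum_{r\le s}p_r\alpha^r$ is of order $\alpha^{-s}$, and $A^h_{s+1}\ge A^h_s/\alpha$.

The convolution in (7) preserves these lower bounds on successive ratios. Thus

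$$\bar x_{j+1}/W_{j+1}\ge\varrho_0\,\bar x_j/W_j,\qquad\bar h_{j+1}\ge\bar h_j/\alpha. \tag{8}$$

Formula (7) also gives $\|\bar x(\eta)\|\lesssim N\alpha^{-i}$, $\ \bar h_j(\eta)\lesssim N\alpha^{-j}$ and $\bar h_j(0)\gtrsim N\alpha^{-j}$.

Put $\ell_j(\eta)=(\min\{\eta_j,T\}-\eta)_+$. Choose $\alpha_1$ so close to $\alpha$ that $(\alpha/\alpha_1)^m\le d^{\delta/4}$. For $j\le m$ and $\eta\le T$, we claim that

$$\min\{\bar x_j,\bar h_j\}\gtrsim N\alpha_1^m\,\ell_j/T\gtrsim d^{\delta/4}\ell_j. \tag{9}$$

For $j=i$, use $1-\tau\ge\ell_j/T$ in (7). For $j>i$, both components of the bracket are $\gtrsim\alpha_1^m$. The last inequality in (9) follows from (4).

*Step 2: reduction to finite dimension.* Identify $\mathcal U$ with the span of the first $m$ blocks and the unit vector $\Pi_mW/\|\Pi_mW\|$. From now on, $W_m$ and $\bar x_m$ denote coordinates along this vector. The new $W_m$ is at least the old one, so (4) gives $W_j\gtrsim d^{\delta/2}$. The new $\bar x_m/W_m$ is a weighted average of the old $\bar x_j/W_j$ over $j\ge m$. Hence (8) and (9) persist. The bound on $\|\bar x\|$ persists by Cauchy–Schwarz.

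Let $H_0^{-1}$ be the compression of $LL^T$ to $\mathcal U$. Its spectrum lies in $[\Lambda^{-1},\Lambda]$. By block inversion, $M_{\mathcal U_i}$ is the Schur complement of the first $i$ blocks in $H_0^{-1}$, padded with zeros. By triangularity, $L\Pi_iL^T$ is the corresponding Schur complement in $LL^T$. Taking this complement commutes with compression to $\mathcal U$. So (6) becomes $\bar\theta'=-M_{\mathcal U_i}W$. Set $\theta_T=\bar\theta(T)$.

*Step 3: perturbation.* Integrate (5) backward from $T$. We have $\|M_{\mathcal U_i}\|\le\Lambda$, and coordinates with index $j$ do not move after $\eta_j$. Each such coordinate of $\theta-\bar\theta$ is therefore at most $3\Lambda\sqrt{m+1}\,\ell_j(\eta)$ in magnitude. By (9) and $m\lesssim\ln d$, every coordinate of $\theta$ equals that of $\bar\theta$ times $1+o(1)$, uniformly. This proves (a)–(c), for any fixed $1<\varrho<\min\{\varrho_0,1/\alpha\}$. □

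### 3.3 Construct the Data

*Proof of Theorem 3.1. Groups.* We partition the features into sets with the nominal order
$$Z<B_0<\dots<B_m<P_0<\dots<P_m.$$
Each $P_j$ is a pair. Going down from the top ranks, choose $n_j=|B_j|$ minimal such that
$$\widehat W_j:=\frac{\text{sum of the weights at the ranks of }B_j}{\sqrt{n_j}}\ \ge\ W_j.$$
Weights at ranks above $d/2$ lie in $[1/2,1]$, and adding one feature increases this quotient by at most $1$. Hence
$$W_j\le\widehat W_j\le W_j+1,\qquad W_j^2\le n_j\le4W_j^2+1.$$
This uses at most $d/4+3m+3\le d/2$ ranks, so all of them are above $d/2$. The remaining features form $Z$.

Let $\mathcal G$ be spanned by the normalized indicators of the $B_j$ and $P_j$, and call the corresponding coordinates $x_j$ and $\pi_j$. Replace $\pi_0,\dots,\pi_m$ by orthonormal coordinates $h_0,\dots,h_{m-1},h_*$. For the swap rule, take $h_j=\pi_j$ and $h_*=\pi_m$. For the merge rule, take the Helmert coordinates
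$$h_j=\sqrt{\frac{j+1}{j+2}}\Big(\pi_{j+1}-\frac{\pi_0+\dots+\pi_j}{j+1}\Big),\qquad h_*=\frac{\pi_0+\dots+\pi_m}{\sqrt{m+1}}.$$
Thus $\mathcal G=\mathcal U\oplus\mathbb R$.

*Design.* Put $H=H_0\oplus1$ on $\mathcal G$, and let $\bar\Lambda=(\Lambda+\Lambda^{-1})/2$. On the coordinates in $Z$, let $H$ act as $\bar\Lambda$. For each set $B$ among the $B_j$ and $P_j$, let $H_{BB}$ be the value of the quadratic form at its normalized indicator. On the zero-sum vectors supported in $B$, let $H$ act as the scalar
$$\bar\Lambda+\frac{\bar\Lambda-H_{BB}}{|B|-1}\in[\Lambda^{-1},\Lambda].$$
Then the spectrum of $H$ lies in $[\Lambda^{-1},\Lambda]$, and every diagonal entry equals $\bar\Lambda$.

Take $X=OH^{1/2}$, where $O\in\mathbb R^{(d+1)\times d}$ has orthonormal centered columns, and take $y=Xb$. Dividing both by $\sqrt{\bar\Lambda}$ standardizes the data.

We define $b=\beta(0)$ by constructing a path $\beta=(\theta,h_*)$ in $\mathcal G$ backward from
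$$\theta(T)=\theta_T,\qquad h_*(T)=m\sqrt d\,\alpha^{-m}.$$
On $(\eta_{i-1},\eta_i)$ it will satisfy $\beta'=-M_{V_i}g$, where $V_i=\mathcal U_i\oplus\mathbb R$. In both cases below, the $\mathcal U$-part of $g$ satisfies (5), and its last coordinate lies in $[0,\sqrt{2m+2}]$. So Lemma 3.3 applies, and $h_*(T)\le h_*(\eta)\le2h_*(T)$.

The common coefficient of the features in $B_j$ is
$$\frac{x_j}{\sqrt{n_j}}=\frac{x_j}{\widehat W_j}\cdot\frac{\widehat W_j}{\sqrt{n_j}}.$$
The second factor is a mean weight, so it is nondecreasing in $j$. The first is strictly increasing over the nonzero $B_j$, by Lemma 3.3(b) and $\widehat W_j/W_j\to1$. Hence the nonzero $B_j$ always keep their strict order.

*Merge rule.* Let $g$ be the projection onto $\mathcal G$ of the weight vector of the nominal order. Its $x$-entries are $\widehat W_j$, and its part on the pairs has norm at most $\sqrt{2m+2}$. So (5) holds.

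We have $\pi_j\ge h_*/\sqrt{m+1}-\|h\|$. By Lemma 3.3(c), all pairs therefore stay above all the $B_j$. Moreover,
$$\pi_{j+1}-\pi_j=\sqrt{\frac{j+2}{j+1}}\,h_j-\sqrt{\frac j{j+1}}\,h_{j-1},\qquad h_{-1}=0.$$
By Lemma 3.3(a) and (b), this difference is positive before $\eta_j$ and zero afterward. Thus the nominal order is never reversed, and $V(\beta)=V_i$ on $[\eta_{i-1},\eta_i)$. The constructed path is the merge path from $b$.

*Swap rule.* On the nonnegative part of $\mathcal G$, the penalty $J$ is a linear function of the common coefficients $t_B$ plus the terms $\omega_2|B||B'|\max\{t_B,t_{B'}\}$. Use this formula on all of $\mathcal G$, but replace $\max\{t_{B_j},t_{B_{j'}}\}$ by $t_{B_{j'}}$ whenever $j<j'$. Call the resulting convex function $\widetilde J$.

Since $\omega_2\le1/(d-1)$, the $x_j$-entry of any subgradient of $\widetilde J$ differs from $\widehat W_j$ by at most $(2m+2)\sqrt{n_j}/(d-1)\le1$. Its entries on the pairs lie in $[0,\sqrt2]$. So every subgradient satisfies (5).

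Solve $\beta'\in-M_{V_i}\partial\widetilde J(\beta)$ backward on the successive intervals. A solution exists because the right side is bounded and upper semicontinuous, with nonempty compact convex values [7, §7]. By Lemma 3.3(a) and the order of the $B_j$, we have $\widetilde J=J$ near $\beta(\eta)$ in $V_i$ for $\eta\in(\eta_{i-1},\eta_i)$. So the solution satisfies (3). Exactly $B_i$ and $P_i$ reach zero at $\eta_i$.

At $\eta=0$, the pairs have distinct coefficients $\gtrsim\sqrt d$, while those of the $B_j$ are $o(\sqrt d)$. Thus $V(b)=V_0$. By uniqueness of the flow, the constructed path is the swap path from $b$.

*Ratio.* Under both rules, $h_{m-1}(T)=0$ and $h_{m-1}(0)\gtrsim\sqrt d\,\alpha^{-m}$. Hence
$$F(\beta(T),T)\ge\tfrac12\|\beta(T)-b\|_H^2\gtrsim d\,\alpha^{-2m}.$$
Let $\tilde\beta$ equal $b$ on the pairs and zero elsewhere. By Lemma 3.3(c), (2) and (4),
$$F^*(T)\le F(\tilde\beta,T)\lesssim\|x(0)\|^2+T\,m^{3/2}\sqrt d\,\alpha^{-m}\lesssim d.$$
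Therefore
$$R\gtrsim\alpha^{-2m}\gtrsim d^{(1-\delta)\ln\alpha/\ln(\alpha^2\sigma)}.$$
As $c\to0$ with $a=kc$, the quotient $\ln\alpha/\ln(\alpha^2\sigma)$ tends to $k/(1+2k)$. Taking $c$ and $\delta$ small proves the theorem. □

## 4 APPROXIMATION ANALYSIS OF GROUPS-KEEPING PATHS

We first bound the ratio under either rule, and then show that Theorem 3.1 is sharp for merging. Standardization is not needed here.

Dropping the least-squares residual can only increase the ratio. So we take $F(\beta,\eta)=\frac12\|\beta-b\|_H^2+\eta J(\beta)$ and $b\ne0$. Fix $T>0$, let $\beta^*$ be optimal at $T$, and write
$$F^*=F^*(T),\qquad R_T=F(\beta(T),T)/F^*,\qquad s=T^2/F^*,\qquad r=b-\beta^*.$$
Then $\|r\|_H^2\le2F^*$ and $TJ(\beta^*)\le F^*$.

**Theorem 4.1.** *Under either rule, $R\le30(\kappa d)^{1/3}$.*

*Proof.* Along (3), almost everywhere,
$$\frac{d}{d\eta}J(\beta)=-\|\beta'\|_H^2,\qquad\frac d{d\eta}\tfrac12\|\beta\|_H^2=-J(\beta).$$
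The first identity and Cauchy–Schwarz give $\|\beta(T)-b\|_H^2\le T(J(b)-J(\beta(T)))$. Hence $F(\beta(T),T)\le TJ(b)$. By (2),
$$R_T\le1+\sqrt{2\Lambda ds}.$$
The second identity gives $\|\beta(T)\|_H\le\|b\|_H$. Since $J$ is nonincreasing on the path, it also gives $TJ(\beta(T))\le\frac12\|b\|_H^2$. Hence $F(\beta(T),T)\le\frac52\|b\|_H^2$. Now $\|b\|_H^2\le2\|r\|_H^2+2\Lambda\|\beta^*\|^2$, and (2) yields

$$R_T\le10+20\Lambda/s. \tag{10}$$

Use the first bound if $s\le(\Lambda/d)^{1/3}$, and (10) otherwise. □

The next lemma shows that the coupling of Lemma 3.2 is extremal in every dimension.

**Lemma 4.2.** *Let $0<a<c$ with $a/c>k(\kappa)$. There is $\mu=\mu(\kappa,a,c)>0$ with the following property. Let $\Phi$ be a holomorphic square matrix function on $\{\operatorname{Re}z>0\}$, real on the real axis, with $\|\Phi\|\le\sqrt\Lambda$ and $\|\Phi^{-1}\|\le\sqrt\Lambda$. Then, for every real vector $v$,*
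$$\langle\Phi(a)^Tv,\Phi(c)^Tv\rangle\ge\mu\|v\|^2.$$

*Proof.* Let $\|v\|=1$, $f=\Phi^Tv$ and $\tilde f=\Phi^{-1}v$. Then $\tilde f^Tf=1$. With $\Phi^*$ the conjugate transpose,
$$2\|f\|\|\tilde f\|\le\|f\|^2+\|\tilde f\|^2=v^T\big(\Phi\Phi^*+(\Phi\Phi^*)^{-1}\big)v\le\Lambda+\Lambda^{-1}.$$
Choose $\kappa_1>\kappa$ with $k(\kappa_1)<a/c$, and put $\Lambda_1=\sqrt{\kappa_1}$. Define $\psi\in(0,\pi/2)$ by
$$\cot(\psi/2)=\frac{\Lambda_1+\Lambda_1^{-1}}{\Lambda+\Lambda^{-1}}.$$

Suppose that the angle between $f(a)$ and $f(t)$ equals $\psi$ for some $t\in(a,c]$. Stretching along the difference of their unit vectors gives a real matrix $A$, with condition number $\cot(\psi/2)$, such that $Af(a)\perp Af(t)$. Let $\Pi$ project onto $Af(a)$, and put
$$p(z)=(A^{-T}\tilde f(z))^T\,\Pi\,Af(z).$$
Then $p(a)=1$ and $p(t)=0$. Applying Cauchy–Schwarz to the components in $\Pi$ and $I-\Pi$ gives
$$|p|+|1-p|\le\|A^{-T}\tilde f\|\,\|Af\|\le(\Lambda_1+\Lambda_1^{-1})/2.$$
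Since $p$ is not constant, it maps into the open ellipse $\mathcal E_{\kappa_1}$. The hyperbolic distance from $a$ to $t$ in the half-plane is $\ln(t/a)$. By Lemma 3.2(i), the distance between the foci of $\mathcal E_{\kappa_1}$ is $\ln(1/k(\kappa_1))$. The Schwarz–Pick lemma now gives $t/a\ge1/k(\kappa_1)>c/a$, a contradiction.

By continuity, the angle between $f(a)$ and $f(c)$ is less than $\psi$. Since $\|f\|^2\ge1/\Lambda$, we can take $\mu=\cos\psi/\Lambda$. □

**Theorem 4.3.** *Fix $\kappa>1$ and $\epsilon>0$. Under the merge rule, $R\le C(\kappa,\epsilon)\,d^{\gamma(\kappa)+\epsilon}$ for all data with condition number at most $\kappa$ and all directions. If $\kappa=1$, then $R=1$.*

*Proof.* Let $g$ be a signed permutation of $w$ with $\langle g,b\rangle=J(b)$. Signs and orders never reverse on the merge path, so $\langle g,\beta(\eta)\rangle=J(\beta(\eta))$ throughout. Write $V_\eta=V(\beta(\eta))$. Then $\beta'=-M_{V_\eta}g$.

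The projection $\Pi_{V_\eta}$ is an average of signed permutations, and these preserve $J$. Thus, for $\eta\le T$ and every vector $v$,

$$\langle\Pi_{V_\eta}g,v\rangle\le J(v),\qquad\langle\Pi_{V_\eta}g,\beta(T)\rangle=J(\beta(T)). \tag{11}$$

If $\kappa=1$, then $H=I$ and $b-\beta(T)=\int_0^T\Pi_{V_\eta}g\,d\eta$. By (11), this lies in $T\,\partial J(\beta(T))$, so $\beta(T)$ is optimal.

Now let $\kappa>1$. The spaces $V_\eta$ are nested. Choose an orthonormal basis and times $0\le t_1\le\dots\le t_d\le T$ such that, for $\eta<T$, the space $V_\eta$ is spanned by the basis vectors with $t_i>\eta$. In this basis, write $H^{-1}=LL^T$ with $L$ lower triangular. Then $M_{V_\eta}=L\Pi_{V_\eta}L^T$. With $D=\operatorname{diag}(t_i)$ and $u=L^Tg$, integration gives

$$b-\beta(T)=LDu. \tag{12}$$

Choose $0<a<c$ with $a+c=1$ and $a/c>k(\kappa)$. Put
$$t_0=\min\{T,\sqrt{F^*/d}\},\qquad E=\operatorname{diag}(\max\{t_i,t_0\}),\qquad\Phi(z)=E^{-z}LE^z.$$
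Because $L$ is lower triangular and the diagonal of $E$ is nondecreasing, $\Phi$ and $\Phi^{-1}$ are bounded on $\operatorname{Re}z\ge0$. On the imaginary axis they are unitarily similar to $L$ and $L^{-1}$. By the maximum principle, their norms are at most $\sqrt\Lambda$.

Apply Lemma 4.2 to $v=E^cg$. Since $\Phi(c)^Tv=E^cu$ and $\Phi(a)^Tv=E^aL^TE^{c-a}g$, we obtain

$$\mu\|v\|^2\le\langle E^{c-a}g,\,LEu\rangle. \tag{13}$$

By (12), $LEu=\beta^*-\beta(T)+\tilde r$, where $\tilde r=r+L(E-D)u$. Here
$$\|\tilde r\|\le\|r\|+\Lambda t_0\sqrt d\lesssim\sqrt{F^*}.$$
Also,
$$E^{c-a}g=t_0^{c-a}g+\int_{t_0}^T\Pi_{V_\eta}g\;d(\eta^{c-a}).$$
This is a nonnegative combination, of total mass $T^{c-a}$, of vectors that satisfy both relations in (11). Finally, $\|E^{c-a}g\|\le t_0^{-a}\|v\|$. Substituting in (13) and multiplying by $T^{2a}$ gives
$$\mu\,(T^a\|v\|)^2+TJ(\beta(T))\le F^*+(T/t_0)^a\,(T^a\|v\|)\,\|\tilde r\|.$$
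Both terms on the left are therefore $\lesssim(T/t_0)^{2a}F^*$. Moreover,
$$\|b-\beta(T)\|_H=\|Du\|\le T^a\|E^cu\|\le\sqrt\Lambda\,T^a\|v\|.$$
Thus $R_T\lesssim(T/t_0)^{2a}=\max\{1,ds\}^a$.

Use this bound if $s\le d^{-a/(1+a)}$, and (10) otherwise. In both cases $R_T\lesssim d^{a/(1+a)}$. As $a/c$ decreases to $k(\kappa)$, the exponent $a/(1+a)=a/(2a+c)$ decreases to $\gamma(\kappa)$. □

**Corollary 4.4.** *Fix $\kappa>1$ and any direction. Over standardized data with condition number at most $\kappa$, the worst-case ratio of the merge path is $d^{\gamma(\kappa)+o(1)}$. Under either rule, $1/3$ is the smallest exponent $\gamma$ for which $R\le C(\kappa)d^\gamma$ holds for every $\kappa$.*

This follows from Theorems 3.1, 4.1 and 4.3, since $\gamma(\kappa)\to1/3$.

## 5 NUMERICAL VALUES AND DISCUSSIONS

**Size of the exponent.** Table 1 evaluates (1). The standard expansions of $K$ give $\gamma(\kappa)\sim4e^{-\pi^2/\ln\kappa}$ as $\kappa\downarrow1$, and $\frac13-\gamma(\kappa)\sim\frac8{9\sqrt\kappa}$ as $\kappa\to\infty$.

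**Table 1: The worst-case exponent of the merge path.**

| $\kappa$ | $2$ | $10$ | $100$ | $1000$ | $10^4$ |
|---|---|---|---|---|---|
| $\gamma(\kappa)$ | $2.6\times10^{-6}$ | $0.050$ | $0.235$ | $0.304$ | $0.324$ |

Near orthogonality the ratio is unbounded but grows extremely slowly. For large $\kappa$ the exponent approaches $1/3$. The estimates in the proof of Theorem 4.1 show that exponent $1/3$ is already achieved by returning the better of $b$ and $0$. Our instances are adversarial and use exactly simultaneous events, so they do not describe typical data.

**The gap test.** Theorem 4.2 of [8] asserts that testing the duality gap at the ends of a linear piece controls it on the whole piece. We have not used this assertion, and it fails as stated.

Take two unit columns with inner product $(1+\delta)/2$, where $0<\delta<1$. Let $y$ be the first column and $(\omega_1,\omega_2)=(1,1)$. The path is the single piece $(1-2\eta,0)$ for $0\le\eta\le1/2$. The dual point of [8] is the residual scaled to feasibility, here by the factor $1-q$ with $q=\delta/(3+\delta)$. The gap is
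$$2q^2\eta^2+2q\eta(1-2\eta).$$
It is at most $q^2/2$ at both ends and exceeds $q/4$ in the middle. Hence this gap must also be controlled inside each piece.

## 6 CONCLUSION

We determined the worst-case exponent of the merge-only OSCAR path from least squares, for every fixed bound $\kappa>1$ on the condition number. The lower bound also covers the swap rule of OscarGKPath, so neither rule has a dimension-free guarantee for any $\kappa>1$. For the swap rule at a fixed $\kappa$, our bounds place the exponent between $\gamma(\kappa)$ and $1/3$, and its exact value remains open.
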